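# The Size of Integral Bases and the Complexity of the Integral Basis Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral basis of a system $Cz\le f$, $z\in\mathbf Z^d_+$, with integral data and $f\ge0$, is the set of its irreducible solutions. Haus, Köppe and Weismantel proved that it is finite and deduced that their Integral Basis Method terminates. We show that it has at most $\exp((2m)^{O(1)}\sqrt{\mu\Delta})$ elements. Here $m$ is the number of rows, which need not be fixed, $\Delta\ge1$ bounds the subdeterminants of $C$, and no column occurs more than $\mu$ times. With a rule for discarding columns, the method introduces at most this many columns. So does its variant with arbitrary discrete relaxations, even on unbounded programs, if a shortest improving column is always selected. For $\Delta\ge\mu m^2$ we give programs on which every proper reformulation that certifies optimality has at least $2^{m\sqrt{\mu\Delta}/4-1}$ columns.

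## 1. Introduction

A quarter of a century ago, Haus, Köppe and Weismantel [HKW03] proposed a primal algorithm for integer programming that works by exchanging columns. A non-basic column of a tableau is replaced by columns that represent irreducible elements of

$$S=\{z\in\mathbf Z^d_+ : Cz\le f\},\qquad C\in\mathbf Z^{m\times d},\quad f\in\mathbf Z^m_+, \tag{1.1}$$

or of a relaxation of this set. Their Theorems 4.1 and 4.2 state that the set $\mathscr H(S)$ of irreducible elements is finite and that the method terminates. Neither theorem bounds the number of columns. For the variant with relaxations, termination is proved for bounded programs only.

Hemmecke and Weismantel [HW07] extended the finiteness theorem to other sets of lattice points. Quantitative work has mostly concerned the length of a single irreducible solution. In terms of the largest subdeterminant $\Delta$, there are length bounds that are linear in $\Delta$ and exponential in $m$ [DGS96, EW20], and bounds that are polynomial in $m$ and superlinear in $\Delta$ [LPSX21]. For recent progress see [KOW26, KX26].

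These results say little about the number of irreducible solutions. If no column occurs more than $\mu$ times, then $d=O(\mu m^2\Delta)$ by [PGTM26]. The classical estimate $\|z\|_\infty\le d\Delta$ then gives $\log|\mathscr H(S)|=O(\mu m^2\Delta\log(2\mu m\Delta))$. We prove that

$$\log|\mathscr H(S)|\le(2m)^{c_0}\sqrt{\mu\Delta} \tag{1.2}$$

for all $m,\mu,\Delta$, with an absolute constant $c_0$. The main difficulty is to obtain the square root together with a polynomial dependence on $m$. Counting lattice points in a box loses a factor exponential in $m$, so we measure the relative growth of a weighted set of subset sums instead.

Section 2 translates the problem into one about zero-sum families. Section 3 shows that the subset sums of a "stable" family fill a large box. This yields an auxiliary length bound in section 4 and the proof of (1.2) in section 5. In section 6 we add a discarding rule to both versions of the Integral Basis Method and bound the number of their columns, without assuming that the program is bounded. Section 7 shows that, for $\Delta\ge\mu m^2$, the factor $\sqrt{\mu\Delta}$ is optimal and a factor linear in $m$ is necessary. We do not determine the best exponent of $m$.

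Several ingredients have predecessors. The greedy growth of subset sums in a finite group goes back to Erdős and Heilbronn [EH64] and to Olson [Ols75]. Nguyen and Vu [NV09] counted zero-sum-free sets modulo a prime. Large progressions in subset sums are studied in [SV06, CFP23], and such structure is applied to integer programs with a fixed number of rows in [CMZ26]. Counting through small "fingerprints" and "containers" originates with Kleitman and Winston [KW82]. Lemma 5.2 follows an idea of Averkov and Schymura [AS22].

## 2. From Irreducible Solutions to Zero-Sum Families

A nonzero vector of $S$ is *irreducible* if it is not a sum of two or more nonzero vectors of $S$. Every vector of $S$ is a sum of irreducible ones.

Throughout, $m\ge1$, the integer $\Delta\ge1$ bounds the absolute values of all square subdeterminants of $C$, and no column of $C$ occurs more than $\mu$ times. We write $a\lesssim b$ if $a\le(2m)^{O(1)}b$. All implied constants are absolute.

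**Theorem 2.1.** *There is a set $\mathscr L\subseteq\mathbf Z^d_+$, independent of $f$, with the following properties.*

(a) *It contains $\mathscr H(S)$ for every $f\in\mathbf Z^m_+$. If $z\in\mathscr L$ and $0\le t\le z$ is integral, then $t\in\mathscr L$.*

(b) *$\log|\mathscr L|\lesssim\sqrt{\mu\Delta}$. In particular, $\sum_j\log(1+z_j)\lesssim\sqrt{\mu\Delta}$ for every irreducible $z$.*

(c) *Given $C$, $f$ and $\Delta$, both $\mathscr L$ and $\mathscr H(S)$ can be computed in time $\exp((2m)^{O(1)}\sqrt{\mu\Delta})$ times a polynomial in the input length.*

The proof passes to quotient groups, so we allow torsion. A *family* is a finite indexed collection $X$ of elements, called *terms*, of an abelian group of rank at most $m$. We write $\sigma(X)$ for its sum and $\langle X\rangle$ for the group it generates. A nonempty family is *minimal zero-sum* if its sum is zero and no nonempty proper subfamily has sum zero.

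**Lemma 2.2.** *Let $z\in\mathscr H(S)$. Take $z_j$ copies of column $j$ of $C$ for each $j$, and $|(Cz)_i|$ copies of $-\operatorname{sign}((Cz)_i)\,\mathbf e^i$ for each $i$. This family is minimal zero-sum.*

*Proof.* The sum is zero. A zero-sum subfamily selects a vector $0\le z'\le z$ such that $Cz'$ and $C(z-z')$ lie componentwise between $0$ and $Cz$. As $f\ge0$, both $z'$ and $z-z'$ belong to $S$, so one of them vanishes. Hence the subfamily or its complement consists of added unit vectors only. No two of these are opposite, so that part is empty. □

For $\Gamma=\langle X\rangle$, a bar denotes the image in $V=\Gamma\otimes\mathbf R$. A *basis* of $X$ is a subfamily $B$ whose images form a basis of $V$. Its *index* is $\iota(B)=[\Gamma:\langle B\rangle]$. Let $D(X)$ be the largest index of a basis, and call a basis *maximal* if it attains $D(X)$.

The index equals $|\det\bar B|$ up to a factor independent of $B$. Thus Cramer's rule gives:

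$$\text{every minor of the matrix of $B$-coordinates of the terms has absolute value at most } D(X)/\iota(B). \tag{2.1}$$

For a subgroup $H$, let $V_H$ be its real span and let $X/H$ be the family of images in $\Gamma/H$.

**Lemma 2.3.** *If $Y\subseteq X$ and $H=\langle Y\rangle$, then $D(Y)D(X/H)\le D(X)$. In particular, if $Y$ has the same rank as $X$ and $D(Y)>D(X)/2$, then $H=\Gamma$.*

*Proof.* A basis $B$ of $Y$ and a basis $W$ of $X/H$ together form a basis of $X$. Since $H\cap\langle W\rangle=0$, its index is $[\Gamma:H+\langle W\rangle]\,[H:\langle B\rangle]$. If the ranks agree, then $D(X/H)=[\Gamma:H]$. □

We use the following standard rounding fact.

**Lemma 2.4.** *For $a_1,\dots,a_n\in\mathbf R^p$ and $\xi\in[0,1]^n$, there are $\zeta\in\{0,1\}^n$ and $\varepsilon\in\mathbf R^n$ with $\|\varepsilon\|_1\le p/2$ and $\sum\zeta_ia_i=\sum(\xi_i+\varepsilon_i)a_i$.*

*Proof.* A vertex of $\{x\in[0,1]^n:\sum x_ia_i=\sum\xi_ia_i\}$ has at most $p$ fractional entries. Round each to the nearest integer. □

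Rounding errors will be measured by the following convex sets. Let $X$ be nonempty and let $H$ be generated by terms of $X$. For a basis $W$ of $X/H$, with index $\iota(W)$ in $\Gamma/H$, let $P_W$ be the projection onto $V_H$ along the span of $W$. Put

$$K(H)=\operatorname{conv}\{\pm\iota(W)P_W\bar v:\ v\in X,\ W\text{ a basis of }X/H\}.$$

**Lemma 2.5.** (a) *If $y=\sum_{v\in X}\beta_v\bar v$ lies in $V_H$, then $y\in\frac{\|\beta\|_1}{D(X/H)}K(H)$.*

(b) *Let $H'\subseteq H$ also be generated by terms. Let $B$ consist of terms in $H$ that form a basis of $V_H/V_{H'}$, and put $\iota=[H:H'+\langle B\rangle]$. Write $y\in K(H)$ as $y=\sum_{b\in B}\alpha_b\bar b+y'$ with $y'\in V_{H'}$. Then*

$$|\alpha_b|\le D(X/H')/\iota\qquad\text{and}\qquad y'\in\iota^{-1}K(H').$$

*Proof.* (a) Apply $P_W$ for a maximal basis $W$ of $X/H$.

(b) By linearity and convexity we may assume $y=\iota(W)P_W\bar v$. The family $W\cup B$ is a basis of $X/H'$ of index $\iota(W)\iota$. The number $\alpha_b/\iota(W)$ is a coordinate of $v$ in this basis, so (2.1) gives the first claim. The second follows from $y'=\iota(W)P_{W\cup B}\bar v$. □

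## 3. Subset Sums of Stable Families

For a basis $B$ of a family $R$, let $T(R,B)$ be the set of classes modulo $\langle B\rangle$ of all sums $\pm v_1\pm\dots\pm v_p$ with $0\le p\le5$ and $v_i\in R$. Repetitions are allowed.

**Definition 3.1.** Let $\tau>0$ and $k\ge0$.

(a) $R$ is *$\tau$-thin* if $|T(R,B)|\le\tau$ for some maximal basis $B$ of $R$.

(b) $R$ is *$(k,\tau)$-stable* if $\langle R\rangle\ne0$ and every family $R'$ obtained by deleting at most $k$ terms has the same rank as $R$, satisfies $D(R')>D(R)/2$, and is not $\tau$-thin.

In (b) we have $\langle R'\rangle=\langle R\rangle$ by Lemma 2.3. We begin with a version of the Erdős–Heilbronn–Olson growth lemma.

**Lemma 3.2.** *Let $T=-T$ contain $0$ and generate a finite abelian group $G$. Let $Y\subseteq G$ and $n=\min\{|Y|,|G\setminus Y|\}$. Then $|(Y+x)\setminus Y|\ge\min\{n,|T|\}/18$ for some $x\in T$.*

*Proof.* The function $x\mapsto|(Y+x)\setminus Y|$ is subadditive and does not change when $Y$ is complemented. So assume $|Y|=n>0$, and let $\ell=3\lceil2n/|T|\rceil$.

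The $\ell$-fold sumset $\ell T$ has at least $2n$ elements. This is clear if $\ell T=G$. Otherwise the Cayley graph contains a shortest path of length $\ell$ starting at $0$. The translates of $T$ by its vertices at distances $0,3,\dots,\ell-3$ are then disjoint subsets of $\ell T$.

Since $\sum_{x\in G}|Y\cap(Y+x)|=n^2$, some $x\in\ell T$ has $|(Y+x)\setminus Y|\ge n/2$. By subadditivity, some $x\in T$ has $|(Y+x)\setminus Y|\ge n/(2\ell)\ge\min\{n,|T|\}/18$. □

For the next two lemmas, let $R$ be $(k,\tau)$-stable of rank $r$, and put $\Gamma=\langle R\rangle$ and $D=D(R)$. We identify $\Gamma\otimes\mathbf R$ with $\mathbf R^r$ through a maximal basis $B$. By (2.1), every term satisfies $\|\bar v\|_\infty\le1$.

Put $L=m^2$, and let $w$ be the probability measure on $\Gamma$ with $w(s)$ proportional to $\exp(-\|\bar s\|_1/L)$. Translation by $x$ changes weights by a factor of at most $\exp(\|\bar x\|_1/L)$. Summing over the $D$ cosets of $\langle B\rangle$ gives

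$$w(0)\ge\frac1{D(4L)^m}. \tag{3.1}$$

**Lemma 3.3.** *Let $R'$ arise from $R$ by deleting at most $k$ terms. Let $Y\subseteq\Gamma$ be finite, with $\rho=w(Y)\le3/4$. Then*

$$\eta:=\max_{v\in\pm R'}w((Y+v)\setminus Y)=\Omega\bigl(m^{-4}\min\{\rho,\tau/D\}\bigr).$$

*Proof.* For $v\in\pm R'$ we have $\|\bar v\|_1\le L$. Hence $w(Y\setminus(Y+v))\le e\,w((Y-v)\setminus Y)\le e\eta$. The triangle inequality now gives

$$w(Y\triangle(Y+x))=O(\eta)\quad\text{for every sum $x$ of at most five elements of }\pm R'. \tag{3.2}$$

Let $B'$ be a maximal basis of $R'$. Its index $D'$ in $\Gamma$ satisfies $D/2<D'\le D$. Let $Y^*$ be the union of the cosets $\Phi$ of $\langle B'\rangle$ with $w(\Phi\cap Y)>w(\Phi)/2$. We claim that

$$w(\Phi)=\Theta(1/D')\ \text{ for every coset }\Phi,\qquad w(Y\triangle Y^*)=O(m^4\eta). \tag{3.3}$$

For $r=0$ this is trivial. For $r\ge1$ we use an isoperimetric argument for the product exponential measure; compare [BH97]. Let $\mathbf P$ be the probability measure on $\mathbf R^r$ with density $p(x)=(2L)^{-r}\exp(-\|x\|_1/L)$. Let $Q$ be the half-open parallelepiped spanned by $\bar B'$.

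Fix a coset $\Phi$. The cells $\bar s+Q$, $s\in\Phi$, tile $\mathbf R^r$. Points of $Q$ have $\ell_1$-norm at most $L$, so $p$ is within a factor $e$ of $p(\bar s)$ on the closed cell of $s$. Therefore $\operatorname{vol}(Q)\sum_{s\in\Phi}p(\bar s)\in[1/e,e]$, which proves the first part of (3.3).

Let $U$ be the union of the cells of $\Phi\cap Y$. The Efron–Stein inequality [ES81] states that, under a product measure, the variance of a function is at most the sum of its expected variances in the single coordinates.

On a line, the variance of an indicator function is half the probability that two independent points receive different values. In that event a boundary point lies between them. For the density $p_1(u)=e^{-|u|/L}/(2L)$, the smaller of the two tails at $u$ has mass $Lp_1(u)$. So the variance on a line is at most $L\sum_up_1(u)$, summed over the boundary points.

The boundary of $U$ consists of the facets between the cells of $s$ and $s-b$, where $b\in B'$ and $s\in\Phi\cap(Y\triangle(Y+b))$. Project such a facet along $\mathbf e^j$. The volume of the projection is $\operatorname{vol}(Q)$ times the absolute value of the $b$-coordinate of $\mathbf e^j$ in the basis $B'$. By (2.1) this is at most $2\operatorname{vol}(Q)$. Integrating over all axis-parallel lines gives

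$$\mathbf P(U)(1-\mathbf P(U))\le2eLr\operatorname{vol}(Q)\sum_{b\in B'}\ \sum_{s\in\Phi\cap(Y\triangle(Y+b))}p(\bar s).$$

Comparing cells with points once more, we obtain

$$\min\{w(\Phi\cap Y),\,w(\Phi\setminus Y)\}\le4e^2Lr\sum_{b\in B'}w\bigl(\Phi\cap(Y\triangle(Y+b))\bigr).$$

Summing over $\Phi$ and using (3.2) completes the proof of (3.3).

If $w(Y\triangle Y^*)\ge\rho/10$, the lemma follows from (3.3). Otherwise $w(Y^*)\ge0.9\rho$ and $w(\Gamma\setminus Y^*)\ge1/6$, so each of these two sets consists of $\Omega(\rho D')$ cosets. Apply Lemma 3.2 in $\Gamma/\langle B'\rangle$ to the set $T(R',B')$, which has more than $\tau$ elements. We find a sum $x$ of at most five elements of $\pm R'$ with

$$w((Y^*+x)\setminus Y^*)=\Omega(\min\{\rho,\tau/D\}).$$

By (3.2) and (3.3), the left side is $O(m^4\eta)$. □

We can now show that the subset sums fill a box. The last assertion of the next lemma controls the chosen subfamily when $R$ lives in a quotient of a larger group.

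**Lemma 3.4.** *There is a number $\gamma=\gamma(m)$ with $m\le\gamma\lesssim1$ and the following property. Put $a=D/\tau+\log(2D)$, let $\varrho\ge0$, and suppose that $k\ge\gamma(a+\varrho)$. Let $g\in\Gamma$ be such that $y=\bar g-\frac12\bar\sigma(R)$ satisfies $\|y\|_\infty\le\varrho$. Then $g=\sigma(J)$ for a nonempty proper subfamily $J$ of $R$.*

*If a vector $\tilde v\in\mathbf R^m$ is attached to each term $v$, then $J$ can be chosen so that*

$$\sum_{v\in J}\tilde v-\frac12\sum_{v\in R}\tilde v=\sum_{v\in R}(\alpha_v+\beta_v)\tilde v, \tag{3.4}$$

*where $\|\beta\|_1\le\gamma a$ and $\alpha$ is an average of coordinate vectors of $y$ with respect to bases of $R$.*

*Proof.* We shall set aside a total of $\lesssim a+\varrho$ terms, with implied constants independent of $\gamma$. We choose $\gamma$ so that this total is at most $k$. Stability is then available at every step.

Start with $Y=\{0\}$. While $w(Y)\le3/4$, use Lemma 3.3 to replace $Y$ by $Y\cup(Y\pm v)$ for an unused term $v$. Each step multiplies $w(Y)$ by $1+\Omega(m^{-4})$ or increases it by $\Omega(m^{-4}\tau/D)$. By (3.1) there are $\lesssim a$ steps. The final set $Y_1$ is a translate of the set of subset sums of the terms used. Repeat the construction with new terms to obtain $Y_2$.

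If $h\in\Gamma$ and $\|\bar h\|_1\le L$, the complement of $h-Y_2$ has weight at most $e/4<w(Y_1)$. Hence $h\in Y_1+Y_2$.

Let $A$ consist of the terms used so far and two further terms $v^+,v^-$, so that $|A|\lesssim a$. We have shown that there is $g_0\in\Gamma$ with the following property: whenever $\|\bar h\|_1\le L$, the element $g_0+h$ is the sum of a subfamily of $A$ that contains $v^+$ but not $v^-$. Taking $h=0$ shows that $u=\bar g_0-\frac12\bar\sigma(A)$ satisfies $\|u\|_\infty\le|A|/2$.

Next choose $q=\lceil4m(\varrho+|A|)\rceil$ disjoint bases in $R\setminus A$, each of index greater than $D/2$. For $x\in\mathbf R^r$, let $\lambda(x)\in\mathbf R^R$ be the average of the $q$ coordinate vectors of $x$. Then $\sum_v\lambda(x)_v\bar v=x$, and (2.1) gives

$$\|\lambda(x)\|_\infty\le2m\|x\|_\infty/q,\qquad\|\lambda(x)\|_1\le2m^2\|x\|_\infty.$$

Thus $\xi_v=\frac12+\lambda(y-u)_v$ lies in $[0,1]$ for $v\in R\setminus A$, and $\sum_{v\in R\setminus A}\xi_v\bar v=\bar g-\bar g_0$.

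Apply Lemma 2.4 to $\xi$ and the vectors $(\bar v,\tilde v)$. This gives a subfamily $J_0\subseteq R\setminus A$ and an error vector $\varepsilon$ with $\|\varepsilon\|_1\le m$. The element $h=g-g_0-\sigma(J_0)$ satisfies $\|\bar h\|_1\le m^2=L$. Choose $J_1\subseteq A$ with sum $g_0+h$ as above.

The family $J=J_0\cup J_1$ has sum $g$, contains $v^+$, and omits $v^-$. Equation (3.4) holds with $\alpha=\lambda(y)$, with $\beta=\varepsilon-\lambda(u)$ outside $A$, and with $\beta_v=\pm\frac12$ on $A$. Finally, $\|\beta\|_1\le m+(m^2+1)|A|\le\gamma a$ if $\gamma$ is large enough. □

We fix this $\gamma$. The next lemma explains how stable families arise.

**Lemma 3.5.** *Let $R$ be any family with $D(R)\le\Delta'$, and let $\tau>0$ and $M\ge0$. Put*

$$k(D)=\gamma\bigl(D/\tau+\log(2D)+M/D\bigr).$$

*One can delete $\lesssim\Delta'/\tau+M+\log^2(2\Delta')$ terms so that the remaining family $R'$ is $\tau$-thin, generates the zero group, or is $(k(D(R')),\tau)$-stable.*

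*Proof.* Suppose that none of the three alternatives holds, and let $D$ be the current largest index. Then deleting at most $k(D)$ suitable terms makes the family thin, lowers its rank, or at least halves $D$. We repeat this step, and note that $D$ never increases.

The first two cases occur at most $m+1$ times in total. The third occurs at most $\log_2\Delta'$ times, and over these steps $\sum D\le2\Delta'$ and $\sum1/D\le2$. Summing $k(D)$ gives the bound. □

## 4. The Length of a Minimal Zero-Sum Family

The counting argument needs a length bound in quotient groups that is linear in $D$ and polynomial in $m$. We derive one from Lemma 3.4.

**Lemma 4.1.** *There is a number $\varphi=\varphi(m)\lesssim1$ with the following property. Let $\Gamma=\langle X\rangle\ne0$. Let $x\in[0,1]^X$ satisfy $\sum x_v\bar v=0$, with $x_v=1$ for all but at most $m$ terms. Suppose that, for every proper subgroup $H$ of $\Gamma$ generated by terms, more than $\varphi D(X/H)$ terms lie outside $H$. Then $X$ has a nonempty proper zero-sum subfamily.*

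*Proof.* Put $\nu=(3m+6)\gamma$. We first construct subgroups $0=H_0\subsetneq\dots\subsetneq H_s=\Gamma$.

Given $H_{j-1}\ne\Gamma$, let $\Delta_{j-1}=D(X/H_{j-1})$. Consider the terms outside $H_{j-1}$ that have $x_v=1$. Apply Lemma 3.5 to their images modulo $H_{j-1}$, with $\tau=1/2$ and $M=\nu\Delta_{j-1}$. This deletes $\lesssim\Delta_{j-1}$ terms. For a suitable $\varphi$, a nonempty family $R_j$ therefore remains.

No family is $\frac12$-thin, and the images of $R_j$ are nonzero. Hence $R_j/H_{j-1}$ is stable. With $D_j=D(R_j/H_{j-1})$, Lemma 3.4 applies to it with

$$\varrho=\nu\Delta_{j-1}/D_j,\qquad a\le3D_j\le3\Delta_{j-1}.$$

Put $H_j=H_{j-1}+\langle R_j\rangle$. The families $R_j$ are disjoint, so the construction ends.

We now choose subfamilies from the top of the chain downwards. Apply Lemma 2.4, with $\xi=x/2$, to the terms outside $R_1\cup\dots\cup R_s$, and call the resulting subfamily $J_{s+1}$. We shall choose $J_j\subseteq R_j$ for $j=s,\dots,1$ so that $g_j=\sigma(J_{j+1}\cup\dots\cup J_{s+1})$ satisfies

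$$g_j\in H_j,\qquad y_j:=\bar g_j+\frac12\sum_{i\le j}\bar\sigma(R_i)\in\nu_jK(H_j), \tag{4.1}$$

where $\nu_j=(6+3\operatorname{rank}(\Gamma/H_j))\gamma\le\nu$. For $j=s$ this follows from Lemma 2.4 and Lemma 2.5(a).

Assume (4.1) for some $j\ge1$. By Lemma 2.5(b), the coordinates of $y_j$ modulo $V_{H_{j-1}}$ in a maximal basis of $R_j/H_{j-1}$ are at most $\varrho$ in absolute value. Apply Lemma 3.4 to the class of $-g_j$, attaching to each term its image in $V=\Gamma\otimes\mathbf R$. We obtain $J_j$ with $g_{j-1}\in H_{j-1}$ and

$$y_{j-1}=\Bigl(y_j+\sum_v\alpha_v\bar v\Bigr)+\sum_v\beta_v\bar v .$$

The bracket is an average of remainders $y'$ of $y_j$ in the sense of Lemma 2.5(b). So it lies in $\nu_jK(H_{j-1})$. If $H_j/H_{j-1}$ is finite, then the only basis is empty and has index at least $2$. In that case the bracket lies in $\frac12\nu_jK(H_{j-1})$.

Since $y_{j-1}\in V_{H_{j-1}}$, the last sum also lies in $V_{H_{j-1}}$. By Lemma 2.5(a) it belongs to $3\gamma K(H_{j-1})$. If $H_j/H_{j-1}$ is infinite, then $\nu_j+3\gamma\le\nu_{j-1}$. If it is finite, then $\frac12\nu_j+3\gamma\le\nu_j=\nu_{j-1}$. This proves (4.1) for $j-1$.

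At the end we have $g_0=0$. The union of the $J_j$ is nonempty and proper because $\emptyset\ne J_1\ne R_1$. □

**Proposition 4.2.** *There is a number $\kappa=\kappa(m)\lesssim1$ such that $|X|\le\kappa D(X)$ for every minimal zero-sum family $X$.*

*Proof.* We may assume $|X|\ge2$, so that no term is zero. For $Y\subseteq X$, let

$$\omega(Y)=\max\Bigl\{\sum_vx_v:\ x\in[0,1]^Y,\ \sum_vx_v\bar v=0\Bigr\}.$$

Since $\omega(X)=|X|$, it suffices to prove by induction on $|Y|$ that

$$\omega(Y)\le2(m+1)\varphi\,(\operatorname{rank}Y+1)\,D(Y). \tag{4.2}$$

This is clear for the empty family. Otherwise take an optimal vertex $x$. If some entry is zero, delete that term and apply induction.

If no entry is zero, then all but at most $m$ entries equal $1$. As $Y$ has no nonempty proper zero-sum subfamily, Lemma 4.1 yields a proper subgroup $H$ of $\langle Y\rangle$, generated by terms, with at most $\varphi D(Y/H)$ terms outside it. Let $Y'$ consist of the terms in $H$.

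The vector $u=\sum_{v\in Y\setminus Y'}x_v\bar v$ lies in $V_H$. By Lemma 2.5, applied within $Y$, its coordinates in every basis of $Y'$ are at most $\varphi D(Y)$ in absolute value. Hence all vertices of the polyhedron

$$\Bigl\{z\in\mathbf R^{Y'}_+:\ \sum_vz_v\bar v=-u\Bigr\}$$

have $\ell_1$-norm at most $m\varphi D(Y)$. The restriction of $x$ to $Y'$ lies in this polyhedron. It is therefore a convex combination of vertices plus a recession vector, and this recession vector is feasible for $\omega(Y')$. It follows that

$$\omega(Y)\le\omega(Y')+(m+1)\varphi D(Y).$$

By Lemma 2.3, either $Y'$ has smaller rank than $Y$ or $D(Y')\le D(Y)/2$. In both cases (4.2) follows. □

## 5. The Size of the Integral Basis

The following lemma is the structural reason for the square root in (1.2).

**Lemma 5.1.** *Let $X$ be minimal zero-sum with $D(X)\le\Delta$, and let $\tau\ge1$. Every subfamily of $X$ can be made $\tau$-thin by deleting $\lesssim\Delta/\tau+\log^2(2\Delta)$ terms.*

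*Proof.* Run the procedure from the proof of Lemma 3.5 with $M=m\kappa\Delta$. A family that is not $\tau$-thin has $D>\tau$. Thus $M/D\le M/\tau$ at every step, and $\sum M/D\le2M/\tau$ over the steps that halve $D$. So the procedure deletes $\lesssim\Delta/\tau+\log^2(2\Delta)$ terms. A family that generates the zero group is $\tau$-thin. It remains to exclude that the final family $R$ is stable.

Suppose it is, and put $H=\langle R\rangle$ and $D=D(R)$. The family $X\setminus R$ has sum zero modulo $H$. Split it into pieces that are minimal zero-sum modulo $H$. By Proposition 4.2, each piece has at most $\kappa D(X/H)$ terms.

By Lemma 2.5(a), the real image of the sum of each piece lies in $\kappa K(H)$. By Lemma 2.5(b), its coordinates in a maximal basis of $R$ are at most $\kappa\Delta/D$ in absolute value. Apply Lemma 2.4 to these sums, with all $\xi_i=\frac12$. Since $\sigma(X\setminus R)=-\sigma(R)$, we obtain a union $P$ of pieces with

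$$\bigl\|\bar\sigma(P)+\tfrac12\bar\sigma(R)\bigr\|_\infty\le M/D.$$

Lemma 3.4 now gives a nonempty proper subfamily $J$ of $R$ with $\sigma(J)=-\sigma(P)$. Then $P\cup J$ contradicts the minimality of $X$. □

**Lemma 5.2.** *A $\tau$-thin family has at most $(2m+1)^7\tau$ distinct terms.*

*Proof.* Let $B$ be a maximal basis that witnesses thinness. The terms occupy at most $\tau$ cosets of $\langle B\rangle$, so it suffices to consider one coset. Its terms have $B$-coordinate vectors $x\in[-1,1]^r$, and these differ by integral vectors. Hence such a term is determined by the set

$$\{(i,+):x_i>0\}\cup\{(i,-):x_i<0\}.$$

Suppose there are more than $(2m+1)^7\ge\sum_{i\le7}\binom{2r}{i}$ such sets. By the Sauer–Shelah lemma [Sau72], there are then eight positions on which all $2^8$ patterns occur. These positions belong to eight different coordinates, and we project onto those coordinates.

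There is $\theta\in\mathbf R^8$ such that, for every $\epsilon\in\{\pm1\}^8$, some projected term satisfies $\epsilon_i(x_i-\theta_i)\ge\frac12$ for all $i$. Comparing support functions shows that the convex hull of the projections contains $\theta+[-\frac12,\frac12]^8$.

The convex hull of the projections and their negatives therefore contains $[-\frac12,\frac12]^8$. This cube contains the columns of one half of a Hadamard matrix of order $8$, whose determinant has absolute value $16$. By multilinearity, some $8\times8$ minor of the coordinate matrix has absolute value at least $16$. This contradicts (2.1). □

**Theorem 5.3.** *Let $\mathscr X\subseteq\mathbf Z^m$ be a finite set with $D(\mathscr X)\le\Delta$.*

(a) *In a minimal zero-sum family with terms in $\mathscr X$, the number $N_j$ of vectors of multiplicity at least $2^j$ satisfies $N_j\lesssim\sqrt{\Delta/2^j}$ for all $j\ge0$.*

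(b) *Up to reordering, there are at most $\exp((2m)^{O(1)}\sqrt\Delta)$ such families.*

*Proof.* (a) If $2^j>\Delta$, then Proposition 4.2 gives $N_j\le\kappa\Delta/2^j\le\kappa\sqrt{\Delta/2^j}$. Otherwise apply Lemma 5.1 with $\tau=\sqrt{\Delta/2^j}$. A vector counted by $N_j$ either survives in the thin family or accounts for at least $2^j$ deletions. By Lemma 5.2,

$$N_j\lesssim\tau+2^{-j}\bigl(\Delta/\tau+\log^2(2\Delta)\bigr)\lesssim\tau.$$

(b) Let $Z$ be the set of vectors that occur in the family. We show that $Z$ and the multiplicities can be described by $\lesssim\sqrt\Delta$ bits.

For linearly independent vectors $B$, the parallelepiped $B[-1,1]^{|B|}$ contains at most $3^m$ points of each coset of $\langle B\rangle$. In particular $|\mathscr X|\le3^m\Delta$, so naming one vector of $\mathscr X$ costs $\lesssim\log(2\Delta)$ bits.

Let $I=\lfloor\frac16\log_2\Delta\rfloor$ and $\tau_i=2^i\sqrt\Delta$ for $0\le i\le I$. Note that $\log^2(2\Delta)=O(\Delta^{1/3})$ and $\Delta^{1/3}\le2^{-i}\sqrt\Delta$. Lemma 5.1 therefore gives $\tau_i$-thin sets $Z_i\subseteq Z$ with

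$$|Z\setminus Z_i|\lesssim2^{-i}\sqrt\Delta. \tag{5.1}$$

Let $B_i$ witness the thinness of $Z_i$. Choose an inclusion-maximal set $F_i\subseteq Z_i$ whose subsets of size at most three have distinct sums modulo $\langle B_i\rangle$. Then $\binom{|F_i|}3\le D(Z_i)\le\Delta$, so $|F_i|=O(\Delta^{1/3})$.

Adding any $v\in Z_i\setminus F_i$ to $F_i$ creates two subsets with congruent sums, and exactly one of them contains $v$. Hence $Z_i$ is contained in

$$E_i=\bigl\{x\in\mathscr X\cap B_i[-1,1]^{|B_i|}:\ x\text{ is congruent modulo }\langle B_i\rangle\text{ to a signed sum of at most five elements of }F_i\bigr\}.$$

This set is determined by $B_i$ and $F_i$. Thinness gives $|E_i|\le3^m\tau_i$.

We first write down all $B_i$, all $F_i$, and $Z\setminus Z_I$. This costs $\lesssim\Delta^{1/3}\log^2(2\Delta)\lesssim\sqrt\Delta$ bits.

With $Z_{-1}=\emptyset$, the rest of $Z$ is covered by the sets $Z_i\setminus Z_{i-1}\subseteq E_i$ for $0\le i\le I$. By (a) and (5.1), these have at most $k_i=\lceil\gamma'2^{-i}\sqrt\Delta\rceil$ elements, for some $1\le\gamma'\lesssim1$. An $n$-set has at most $(e(1+n/k))^k$ subsets of size at most $k$. Hence the $i$-th set costs

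$$O\bigl(k_i(1+\log(1+3^m4^i))\bigr)\lesssim(i+1)2^{-i}\sqrt\Delta$$

bits. The sum over $i$ is $\lesssim\sqrt\Delta$.

Finally, the multiplicities have $\sum_jN_j\lesssim\sqrt\Delta$ binary digits in total. Separators between them increase this by a constant factor. □

*Proof of Theorem 2.1.* Let $\mathscr X$ consist of the columns of $C$ and the vectors $\pm\mathbf e^i$. Then $D(\mathscr X)\le\Delta$. Decode all descriptions of the length allowed in the preceding proof, and keep the multiplicity vectors $(n_v)_{v\in\mathscr X}$ that obey the bounds of Theorem 5.3(a).

For each of these, put into $\mathscr L$ all $t\in\mathbf Z^d_+$ such that

$$\sum_{j:\,C_{\cdot j}=v}t_j\le n_v\qquad\text{for all }v\in\mathscr X.$$

The set $\mathscr L$ is closed downwards. By Lemma 2.2 it contains $\mathscr H(S)$ for every $f\ge0$. This proves (a).

One multiplicity vector contributes at most $\prod_v\binom{n_v+\mu}{\mu}$ vectors $t$. For $1\le p\le q$ we have

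$$\log\binom{p+q}p\le p\log\bigl(e(1+q/p)\bigr)=O\bigl(\sqrt{pq}\,(p/q)^{1/6}\bigr).$$

Grouping the vectors $v$ according to $2^j\le n_v<2^{j+1}$, we obtain

$$\sum_v\log\binom{n_v+\mu}{\mu}\lesssim\sum_{j\ge0}\sqrt{\Delta/2^j}\,\sqrt{2^j\mu}\;2^{-|j-\log_2\mu|/6}\lesssim\sqrt{\mu\Delta}.$$

This bounds $|\mathscr L|$. The remaining assertion of (b) follows from $\prod_j(1+z_j)\le|\mathscr L|$.

The construction can be carried out in the time stated in (c). To find $\mathscr H(S)$, scan the nonzero vectors of $\mathscr L$ in order of increasing $\ell_1$-norm. Mark a vector if it belongs to $S$ or is a sum of two marked vectors. As $\mathscr L$ is closed downwards, the irreducible solutions are exactly the marked vectors that are not sums of two marked vectors. □

## 6. The Integral Basis Method

Consider a tableau with integral data,

$$\max\ c^\top z\quad\text{s.t.}\quad x_B+Cz=f,\quad x_B\in\mathbf Z^m_+,\ z\in\mathbf Z^d_+, \tag{6.1}$$

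where $f\ge0$, so that $z=0$ is feasible. We record a reformulation as a finite set $\mathscr T\subseteq\mathbf Z^d_+\setminus\{0\}$. A vector $t\in\mathscr T$ stands for a column $Ct$ with reduced cost $c^\top t$. Initially $\mathscr T$ consists of the unit vectors. The non-basic feasible set is

$$\mathscr F(\mathscr T)=\Bigl\{y\in\mathbf Z_+^{\mathscr T}:\ \sum_ty_tCt\le f\Bigr\}.$$

We call $\mathscr T$ *proper* if every vector of $S$ is a non-negative integral combination of $\mathscr T$. Any sequence of proper reformulations in the sense of [HKW03, Definition 3.3] produces such a set. A proper set *certifies optimality* if $c^\top t\le0$ for all its members. A vector $t\in\mathscr T\cap S$ with $c^\top t>0$ is an augmenting direction.

The basic method [HKW03, Table 3] selects a column of positive reduced cost. If the column is feasible, it is returned. Otherwise it is replaced by the irreducible elements of $\mathscr F(\mathscr T)$ that use it. We add one rule: *a replacement is kept only if it uses original columns alone.*

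**Theorem 6.1.** *With this rule, the basic method finds an augmenting direction for (6.1) or certifies optimality after at most $d$ substitutions. It introduces at most $\exp((2m)^{O(1)}\sqrt{\mu\Delta})$ columns in total. It can be implemented to run within a bound of this form times a polynomial in the input length.*

*Proof.* New columns are feasible, so only original columns are substituted. The summands in a decomposition of a non-negative vector are supported within its support. Hence the replacements kept for $\mathbf e^j$ are exactly the vectors $z\in\mathscr H(S)$ with $z_j>0$ that are supported on the remaining original columns.

Thus each $z\in\mathscr H(S)$ is introduced at most once, namely when the first variable of its support is substituted. Until then it is a combination of remaining unit vectors. So $\mathscr T$ stays proper, and Theorem 2.1 gives the bounds. □

The variant with discrete relaxations can run forever on an unbounded program [HKW03, Example 5.4]. Discarding all columns beyond a known length bound would already restore finiteness. Table 1 discards the columns outside $\mathscr L$, which gives the same column bound as in Theorem 6.1.

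**Table 1.** The variant with discrete relaxations and a discarding rule

1. Let $\mathscr T$ be the set of unit vectors.
2. If $c^\top t\le0$ for all $t\in\mathscr T$, return "optimal".
3. Select $t\in\mathscr T$ with $c^\top t>0$ and smallest $\|t\|_1$. If $Ct\le f$, return $t$.
4. Choose any set $\mathscr F'=\{y\in\mathbf Z^{\mathscr T}_+:A'y\le b'\}$ with integral data that contains $\mathscr F(\mathscr T)$ but not the unit vector indexed by $t$.
5. For each irreducible $y\in\mathscr F'$ with $y_t>0$, add $\sum_sy_ss$ to $\mathscr T$ if it lies in $\mathscr L$ and is not already present.
6. Delete $t$ and go to step 2.

**Theorem 6.2.** *For every program (6.1), bounded or not, and every choice of relaxations, the algorithm of Table 1 is correct and finite. The number of substitutions and the number of columns introduced are at most $\exp((2m)^{O(1)}\sqrt{\mu\Delta})$.*

*Proof.* We show that every $z\in\mathscr H(S)$ remains a non-negative integral combination of $\mathscr T$. Let $z=\sum_sy_ss$ before a substitution. Then $y\in\mathscr F(\mathscr T)\subseteq\mathscr F'$, so $y$ is a sum of irreducible elements of $\mathscr F'$.

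The summands that do not use $t$ involve only surviving columns. Each other summand represents a vector $z'\le z$. This vector lies in $\mathscr L$ and is therefore present after step 5. Hence $\mathscr T$ stays proper, and the answer is correct.

Every new vector has larger $\ell_1$-norm than the selected vector $t$. So the norms of the selected vectors never decrease, and a deleted vector never returns. There are thus at most $|\mathscr L|$ insertions and at most $d+|\mathscr L|$ substitutions. Finally, $d\le3^m\mu\Delta$. □

Theorem 6.2 does not bound the work of finding the irreducible elements of $\mathscr F'$, which depends on the relaxation chosen.

*Remark 6.3.* The list $\mathscr L$ need not be computed. Let $\Lambda$ be the upper bound on $|\mathscr L|$ from Theorem 2.1. In step 5, accept a vector $z$ whenever $\prod_j(1+z_j)\le\Lambda$. All vectors of $\mathscr L$ pass this test, so the proof above still applies. An accepted vector has at most $2\log_2\Lambda$ binary digits in its nonzero entries. Hence at most $(2d+1)^{2\log_2\Lambda}$ vectors are accepted, and the exponent in Theorem 6.2 grows only by a factor $O(\log(2d))$.

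## 7. A Lower Bound for Proper Reformulations

The following bound applies to every method that certifies optimality through proper reformulations alone, however these are found.

**Theorem 7.1.** *Let $m,\mu,\Delta$ be positive integers with $\Delta\ge\mu m^2$. There is a program (6.1) with $m$ rows, largest subdeterminant $\Delta$ in absolute value, and column multiplicities at most $\mu$, for which $z=0$ is optimal and every proper set $\mathscr T$ that certifies optimality satisfies*

$$|\mathscr T|\ge2^{m\sqrt{\mu\Delta}/4-1}.$$

*The same lower bound holds for $|\mathscr H(S)|$.*

*Proof.* Let $\mathscr U\subseteq\{0,1\}^{m-1}$ consist of the zero vector and all vectors whose ones are consecutive. Then $n:=|\mathscr U|=1+\binom m2$ satisfies $m^2/4\le n\le m^2$. Put $k=\lfloor\sqrt{\Delta/(\mu n)}\rfloor\ge1$. The columns of $C$ are:

- $\mu$ copies of $(j,u)$ for each $1\le j\le k$ and $u\in\mathscr U$, which we call the *positive columns*;
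- the vectors $(0,-\mathbf e^i)$ for $1\le i<m$;
- the vector $(-\Delta,0)$.

Let $f=0$, and let $c^\top$ be the first row of $C$. Then $z=0$ is optimal, even for the linear relaxation.

The last $m-1$ rows form an interval matrix together with negative unit columns, so they are totally unimodular. A minor that uses the column $(-\Delta,0)$ therefore has absolute value at most $\Delta$. Any other minor has absolute value at most $mk\le\Delta$, by expansion along the first row if that row is used.

Reserve one copy of $(1,0)$, and choose any subset of the other $\mu nk-1$ positive columns. Their first entries sum to at most $\mu nk^2\le\Delta$. Use the reserved column as often as needed to bring this sum to $\Delta$. Add $(-\Delta,0)$ once, and cancel the remaining rows with the columns $(0,-\mathbf e^i)$. This gives $z\in S$ with $Cz=0$.

Write $z$ as a sum of members of $\mathscr T$. All summands have non-positive cost and $c^\top z=0$, so each has cost zero. Exactly one summand uses $(-\Delta,0)$, and the others cannot use any positive column. That summand therefore agrees with $z$ on all positive columns.

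Different subsets thus give different members of $\mathscr T$, and $|\mathscr T|\ge2^{\mu nk-1}$. Moreover,

$$\mu nk\ge\tfrac12\sqrt{\mu n\Delta}\ge\tfrac14m\sqrt{\mu\Delta}.$$

Finally, $\mathscr H(S)$ is itself a proper set that certifies optimality. □
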